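# THE UNIFORM RELATIVE ERROR OF LOOK-AHEAD DENSITY ESTIMATORS FOR POSITIVE REVERSIBLE CHAINS

Claude

*Autonomous unpublished manuscript*

We determine, up to universal constants, the uniform relative error of the look-ahead estimator of a stationary density. The chain is assumed to be reversible, with nonnegative spectrum and a bounded continuous transition density relative to its unique stationary distribution. The expected error is maximized over initial states and over run lengths of at least $n$, and is truncated at 1. It is then comparable to the error of the same estimator under independent sampling, plus $n^{-1/2}$ times the expected supremum of an explicit Gaussian field. The constants do not depend on mixing rate, dimension or smoothness. The proof rests on an identity in law between the set of visited states and a Cox process. Three examples are given.

*Key words.* Markov chain, density estimator, run length, isomorphism theorem, soft local time.

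**1. Introduction.** A simulated density is usually displayed as a whole curve, often on a logarithmic scale. One would therefore like to know how long to simulate before every point of the curve has small relative error.

Let $X=(X(i):i\ge0)$ be a Markov chain with transition density $p$ and stationary density $\pi(\cdot)$. Henderson and Glynn (2001) studied the look-ahead estimator
$$\pi_n(y)=\frac1n\sum_{i=0}^{n-1}p(X(i),y).$$
They gave conditions under which it is uniformly consistent and obeys a pointwise central limit theorem (CLT) at rate $n^{-1/2}$ in any dimension. Stachurski and Martin (2008) and Braun et al. (2012) extended the global theory. McKeague and Wefelmeyer (2000) and Azaïs et al. (2026) compared the variance of look-ahead averages with that of ordinary ones. These results do not determine the run length needed for uniform relative accuracy, and the CLT can understate it by a factor exponential in the dimension (§7, Example 3).

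General bounds on empirical processes of Markov chains use regeneration blocks (Adamczak 2008, Bertail and Portier 2019), or inflate the bound for independent samples by a relaxation time (Paulin 2015, Naor et al. 2020). They are upper bounds only, and the inflation can be far too large (§7, Examples 1 and 2).

We give a two-sided answer. Put $k(x,y)=p(x,y)/\pi(y)$, and let $k_j$ be the corresponding ratio for $j$ steps. For a reversible chain, the covariance in the CLT for $\pi_n/\pi$ is
$$\big(k_2(y,z)-1\big)+2\sum_{j\ge3}\big(k_j(y,z)-1\big).\tag{1}$$
The first term is the covariance under independent sampling. When the spectrum is nonnegative, the second term is the covariance of a centered Gaussian field $Z$. Define
$$r(n)=\sup_{m\ge n}\ \sup_x\ E_x\sup_y\Big|\frac{\pi_m(y)}{\pi(y)}-1\Big|,\qquad W=E\sup_y|Z(y)|.$$
Let $r_0(n)$ be defined like $r(n)$, but with $X(1),X(2),\dots$ drawn independently from $\pi$. Suppose that the chain is reversible with nonnegative spectrum, that $\pi$ is unique and has full support, and that $k$ is bounded and continuous. Theorem 6 states that, for all $n\ge1$,
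$$\min\{1,r(n)\}\asymp\min\Big\{1,\ r_0(n)+\frac W{\sqrt n}\Big\},\tag{2}$$
where $\asymp$ denotes equality up to universal constant factors. Three consequences are worth noting.

(1) The cost of serial dependence is additive. Its Gaussian approximation has the right order at every run length at which the error is small, even when the Gaussian approximation to $r_0(n)$ does not.

(2) Up to a constant factor, such a chain is never more accurate than independent sampling.

(3) For an aperiodic reversible chain with negative eigenvalues, and the same conditions on $\pi$ and $k$, a version of (2) holds for the estimator that uses every second state. This yields an upper bound for $\pi_n$ itself (Corollary 7).

The closest earlier result concerns a finite state space and the ordinary estimator, the proportion of time spent in each state. The time needed for these proportions to be uniformly accurate is the blanket time. Ding et al. (2012) proved that, for reversible chains, it is of the order of the squared expected maximum of a Gaussian free field, suitably scaled. We borrow their strategy of using an isomorphism theorem, and we do not recover their deeper lower bound on cover times.

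That strategy does not apply directly here. The chain may never revisit a state, so there are no local times, and the field associated with the transition kernel may be unbounded. Moreover, no estimate by the supremum of the limiting Gaussian field can hold, as Example 3 shows. On general state spaces, de Bernardini et al. (2018) bounded the total variation distance between the visited states and an independent sample. They assume that $k$ is Hölder continuous and that $\sup|k-1|<1$, so that the chain regenerates in one step with positive probability. We know of no earlier two-sided estimate of the form (2).

Assumptions and notation are given in §2. In §3 we prove an identity in law for the visited states, and in §4 we use it to obtain (2) up to a remainder that does not depend on $n$. The remainder is bounded in §5, and the main theorem follows in §6. Examples appear in §7, and conclusions in §8.

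**2. Assumptions and measures of error.** Let $X$ have Polish state space $S$ and transition kernel $P$. We write $\nu g=\int g\,d\nu$, and $g\pi$ for the measure with $\pi$-density $g$. The inner product of $L^2(\pi)$ is $\langle\cdot,\cdot\rangle$, and $\Pi$ is the projection onto the constants. The letter $C$ denotes a universal constant that may change from line to line.

ASSUMPTION 1. *The chain has a unique stationary distribution $\pi$, which has full support, and $P(x,dy)=k(x,y)\pi(dy)$ with $k$ bounded and continuous.*

ASSUMPTION 2. *The function $k$ is symmetric, and $\langle g,Pg\rangle\ge0$ for all $g\in L^2(\pi)$.*

REMARK 1. If $k$ is unbounded, the first term of $\pi_n$ already makes $r(n)$ infinite. This is so in Examples 1 and 2 of Henderson and Glynn (2001), and we make no claim about errors on compact sets for those chains. Assumption 2 holds for lazy reversible finite chains, for the marginal chains of two-block Gibbs samplers (Liu et al. 1994), and for the two-step kernel of any reversible chain satisfying Assumption 1.

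We allow a larger family of test functions than the look-ahead estimator requires.

ASSUMPTION 3. *The family $\mathcal F=\{f_z\}$ is indexed by a Polish space. The map $(x,z)\mapsto f_z(x)$ is nonnegative, bounded and continuous, and $\pi f_z=1$. Every function $k(\cdot,y)$ is a mixture $\int f_z\,\rho_y(dz)$ with $\rho_y$ a probability measure.*

REMARK 2. The look-ahead estimator corresponds to $f_z=k(\cdot,z)$. On a finite space, $f_z=I(\cdot=z)/\pi(\{z\})$ gives the ordinary estimator. For a two-block Gibbs sampler, take $f_z(x)$ to be the joint density of the blocks divided by the product of their marginal densities. If this ratio is bounded and continuous, we obtain the density estimator of Gelfand and Smith (1990).

Assumptions 1–3 are in force unless we say otherwise. By Mercer's theorem $P$ has finite trace, and its eigenvalue 1 is simple because $\pi$ is unique. Hence
$$\Gamma=\sum_{j\ge1}(P^j-\Pi)$$
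is a nonnegative operator of finite trace, with bounded continuous kernel $\Gamma(x,y)=\sum_{j\ge1}(k_j(x,y)-1)$. Let $\phi_\Gamma$ be a centered Gaussian field with this covariance. Since $\Gamma1=0$, we have $\pi\phi_\Gamma=0$ a.s. Put
$$Z(f)=\sqrt2\,\langle f,\phi_\Gamma\rangle,\qquad W=E\sup_{f\in\mathcal F}|Z(f)|<\infty,\qquad \sigma^2=\sup_x\Gamma(x,x).$$
For the look-ahead family, $Z$ is the field of §1.

For a finite signed measure $\nu$, let
$$\|\nu\|=\sup_{f\in\mathcal F}|\nu(f-1)|,\qquad \|\nu\|_+=\sup_{f\in\mathcal F}\nu f,\qquad \kappa=\sup_x\|\delta_x\|.$$
Then $\|\pi\|=0$, $W=\sqrt2E\|\phi_\Gamma\pi\|$ and $|k-1|\le\kappa$. If $\nu\ge0$, Assumption 3 gives $\nu(S)\le\sup_y\nu k(\cdot,y)\le\|\nu\|_+$, and so
$$\|\nu\|\le\min\{\|\nu\|_+,\ \kappa\nu(S)\},\qquad \|\nu\|_+\le\nu(S)+\|\nu\|.\tag{3}$$

Let $M_m=\sum_{i<m}\delta_{X(i)}$, and define
$$r(n)=\sup_{m\ge n}\sup_x\frac{E_x\|M_m\|}m,\qquad \Phi(n)=\max_{m\le n}\sup_xE_x\|M_m\|.$$
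Let $r_0$ and $\Phi_0$ be the same quantities for the chain with kernel $\Pi$ and the same family $\mathcal F$.

For an integrable $g\ge0$, let $\mathcal N(g)$ be a Poisson process with intensity $g\pi$. If $g$ is random, this is understood conditionally on $g$, so that $\mathcal N(g)$ is a Cox process. For deterministic $g$, put
$$\Psi(g)=E\|\mathcal N(g)-g\pi\|,\qquad \Lambda(g)=E\|\mathcal N(g)\|_+.$$
By superposition and Jensen's inequality, both functionals are increasing and subadditive in $g$. For constant $t$, (3) gives $\Lambda(t)\le t+\Psi(t)$.

We often use the following fact. If one centered Gaussian vector has a larger covariance operator than another, then it is distributed as the other plus an independent centered Gaussian vector. Every seminorm of it therefore has a larger mean.

PROPOSITION 1. *For all $n\ge1$:*

(a) *$\kappa\le\Phi(n)$ and $\Phi(n)/3\le nr(n)\le2\Phi(n)$, and this holds for any chain;*

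(b) *$nr_0(n)\asymp\kappa+\Psi(n)$;*

(c) *$\sigma^2\le2\kappa+W^2$.*

PROOF. For (a), the first claim follows by taking $m=1$. A run of length $m\le n$ is a run of length $m+n$ with its last $n$ states removed, so $\Phi(n)\le3nr(n)$. Cutting a longer run into pieces gives $E_x\|M_m\|\le\lceil m/n\rceil\Phi(n)$, and hence $nr(n)\le2\Phi(n)$.

For (b), let $a(m)$ be the expected norm of the counting measure of $m$ independent draws from $\pi$. The sequence $a$ is increasing and subadditive, and a Poisson variable of mean $n$ is at least $n$ with probability at least $1/2$. Thus $a(n)/2\le\Psi(n)\le2a(n)$. Also $\max\{\kappa,a(n)\}\le\Phi_0(n)\le\kappa+a(n)$. Now apply (a).

For (c), note that
$$\Gamma(x,x)=(k(x,x)-1)+(k_2(x,x)-1)+\tfrac12\operatorname{var}Z(k(\cdot,x)).$$
The first two terms are each at most $\kappa$. The last is at most $W^2$, because $E|Z(k(\cdot,x))|\le W$. □

**3. An identity in law for runs of geometric length.** Fix $n\ge1$ and put $s=n/(n+1)$. Let $\tau$ satisfy $\Pr(\tau=m)=(1-s)s^m$ for $m\ge0$, so that $E\tau=n$. Let $\phi$ be a measurable centered Gaussian field with covariance
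$$\Gamma_n(x,y)=\sum_{j\ge1}s^j(k_j(x,y)-1).$$
Let $A=\sqrt{2n\mathcal E}$, where $\mathcal E$ is standard exponential. Take $X$, $\tau$, $\phi$ and $\mathcal E$ to be independent, and put $R=\sum_{i=1}^\tau\delta_{X(i)}$.

THEOREM 2. *Suppose that Assumptions 1 and 2 hold. For every $x\in S$ and every bounded measurable function $F$ of a finite counting measure,*
$$E_xF\big(R+\mathcal N(\phi^2/2)\big)=E\Big[\Big(1+\frac{\phi(x)}A\Big)F\big(\mathcal N((\phi+A)^2/2)\big)\Big].\tag{4}$$
*If $X(0)$ has law $\pi$, then $R+\mathcal N(\phi^2/2)$ and $\mathcal N((\phi+A)^2/2)$ have the same law.*

PROOF. Since $EA^{-1}<\infty$, both sides of (4) define finite signed measures. It therefore suffices to take $F(\nu)=\prod_{z\in\nu}(1-u(z))$ with $0\le u\le1$. For this $F$ we have $EF(\mathcal N(g))=e^{-\langle u,g\rangle}$. Put $Q=Ee^{-\langle u,\phi^2\rangle/2}$.

The operator $g\mapsto\Gamma_n(ug)$ has nonnegative spectrum, so the equation
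$$h_0+\Gamma_n(uh_0)=1$$
has a unique bounded solution. Put $\beta=\langle u,h_0\rangle$. Then $\beta=\langle u,h_0^2\rangle+\langle uh_0,\Gamma_n(uh_0)\rangle\ge0$.

Consider first the left side of (4). The function $h(x)=E_xF(R)$ satisfies $h=1-s+sP((1-u)h)$. Equivalently, $(I-sP)(1-h)=sP(uh)$. Hence
$$1-h=\sum_{j\ge1}s^jP^j(uh)=\Gamma_n(uh)+n\langle u,h\rangle,$$
and so $h=(1-n\langle u,h\rangle)h_0$. Taking the inner product with $u$ shows that $h=h_0/(1+n\beta)$. The left side of (4) is thus $Qh_0(x)/(1+n\beta)$.

For the right side, condition on $A=a$ and put $w=auh_0$, so that $\Gamma_nw=a(1-h_0)$. The Cameron–Martin formula allows us to replace $\phi$ by $\phi-\Gamma_nw$ if we insert the factor $\exp(\langle w,\phi\rangle-\langle w,\Gamma_nw\rangle/2)$. This replaces $\phi+a$ by $\phi+ah_0$. The terms of the exponent that are linear in $\phi$ cancel, and we obtain
$$E\big[(\phi(x)+a)e^{-\langle u,(\phi+a)^2\rangle/2}\big]=e^{-a^2\beta/2}\,E\big[(\phi(x)+ah_0(x))e^{-\langle u,\phi^2\rangle/2}\big]=ah_0(x)Qe^{-a^2\beta/2}.$$
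The last step uses the symmetry of $\phi$. Dividing by $a$ and using $Ee^{-A^2\beta/2}=1/(1+n\beta)$ proves (4).

The final assertion follows by integrating (4) against $\pi(dx)$, because $\pi\phi=0$ a.s. □

REMARK 3. Theorem 2 is a point-process form of the isomorphism theorems of Eisenbaum (1995) and Eisenbaum et al. (2000), and its proof follows the Laplace transform method of Marcus and Rosen (2006). Cox processes driven by shifted Gaussian squares also occur in the study of Bose gases (Eisenbaum 2008). The useful features of (4) are that no state is singled out and that the field has spatial mean zero.

**4. Separating the Poisson and Gaussian contributions.** The right side of (4) is roughly a Poisson sample whose intensity has been perturbed by $A\phi$. To measure what this description omits, put
$$\ell(g)=\min\{\Lambda(g),\ \kappa\cdot\pi g\},\qquad L=\sup_\zeta E\,\ell(\zeta^2).$$
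The supremum is over centered Gaussian elements $\zeta$ of $L^2(\pi)$ with covariance at most $2\Gamma$. By (3) and Jensen's inequality,
$$\|g\pi\|\le E\|\mathcal N(g)\|\le\ell(g),\qquad \Psi(g)\le2\ell(g),\qquad L\le2\kappa\operatorname{tr}\Gamma<\infty.\tag{5}$$

PROPOSITION 3. *Let $D(n)=\kappa+\Psi(n)+\sqrt n\,W$.*

(a) *If $r(n)\le1/2$, then $D(n)\le C(\Phi(n)+L)$.*

(b) *For all $n$, $\Phi(n)\le C(1+\sigma/\sqrt n)(D(n)+L)$.*

PROOF. We first compare geometric and fixed run lengths. Let $\rho=\sup_xE_x\|R\|$ and $R_m=\sum_{i=1}^m\delta_{X(i)}$. Then $\rho\le E\lceil\tau/n\rceil\Phi(n)\le2\Phi(n)$. Conversely, let $m\le n$. We have $E_x\|R_{m+\tau}\|\le s^{-m}\rho\le3\rho$, and the Markov property gives $E_x\|R_{m+\tau}-R_m\|\le\rho$. Hence
$$\rho\le2\Phi(n),\qquad \Phi(n)\le\kappa+4\rho.\tag{6}$$

For deterministic $\psi\in L^2(\pi)$ and $a>0$, let $g=(\psi+a)^2/2$ and $G(\psi,a)=E\|\mathcal N(g)\|$. Then
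$$\max\{\|g\pi\|,\ \Psi(g)/2\}\le G(\psi,a)\le\|g\pi\|+\Psi(g).$$
By (5), $\|g\pi\|$ differs from $a\|\psi\pi\|$ by at most $\ell(\psi^2)$. Moreover $g\le a^2+\psi^2$ and $a^2/4\le g+\psi^2/2$. Consequently,
$$G(\psi,a)\le\Psi(a^2)+a\|\psi\pi\|+3\ell(\psi^2),\tag{7}$$
$$G(\psi,a)\ge\max\{a\|\psi\pi\|,\ \tfrac12\Psi(a^2/4)\}-\ell(\psi^2).\tag{8}$$
An eigenvalue $\lambda$ of $P-\Pi$ corresponds to the eigenvalues $\lambda/(1-\lambda)$ of $\Gamma$ and $\lambda/(1-\lambda+1/n)$ of $\Gamma_n$. In particular, $\Gamma_n\le\Gamma$.

To prove (a), note that $r(n)\le1/2$ implies $|n^{-1}\sum_{j=1}^n(k_j-1)|\le1/2$ everywhere. Each such $\lambda$ therefore satisfies $\lambda^n\le1/2$, and so $1-\lambda\ge1/(2n)$. It follows that $\Gamma_n\ge\Gamma/3$ and $E\|\phi\pi\|\ge W/\sqrt6$. The stationary case of Theorem 2, with (5) and (6), gives
$$EG(\phi,A)\le2\Phi(n)+L.$$
Now use (8), together with $EA\ge\sqrt n$, $\Pr(A^2/4\ge n)=e^{-2}$ and $\kappa\le\Phi(n)$.

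To prove (b), apply (4) to truncations of $\|\cdot\|$. This gives
$$E_x\|R\|\le L+E\big[(1+|\phi(x)|/A)\,G(\phi,A)\big].\tag{9}$$
If $\zeta$ is independent of $A$ and has covariance at most $2\Gamma$, then (7) yields
$$E[G(\zeta,A)\mid A]\le(1+2\mathcal E)\Psi(n)+AW+3L.\tag{10}$$
This handles the unweighted term of (9).

For the weighted term we may assume $\Gamma_n(x,x)>0$. Write $\phi=\xi v+\phi'$, where $\xi=\phi(x)/\Gamma_n(x,x)^{1/2}$, the function $v$ is deterministic, and $\phi'$ is independent of $\xi$. The $N(0,1)$ density multiplied by $|t|$ is at most $C$ times the $N(0,2)$ density. Hence
$$E\big[|\phi(x)|G(\phi,A)\mid A\big]\le C\sigma E[G(\zeta,A)\mid A],\qquad \zeta=\sqrt2\,\xi v+\phi'.$$
This $\zeta$ has covariance at most $2\Gamma$. Apply (10), divide by $A$, and use $E\mathcal E^{-1/2}<\infty$. The weighted term is then at most $C(\sigma/\sqrt n)(D(n)+L)$, and (6) completes the proof. □

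**5. Controlling the remainder.** The bound on $L$ in (5) is far too crude for (2). We improve it in two steps. Both use the fact that $\|\cdot\|_+$ controls the one-step density from any collection of states.

Throughout this section, $\eta$ is a Poisson process on $S\times(0,\infty)$ with intensity $\pi(dx)\,du$. For a function $g$, let $\eta_g$ be the projection onto $S$ of the points $(x,u)$ with $u\le g(x)$.

**5.1. A bound in terms of independent samples.**

PROPOSITION 4. *For each $b\ge1$ there is a constant $C_b$ with the following property. If $T>0$ satisfies $1+\kappa\le bT$ and $\Lambda(T)\le bT$, then $L\le C_b(T+W^2)$.*

PROOF. Put $\theta=1/(8b)$ and $K=\theta P(I-\theta P)^{-1}$. Since $K\ge\theta P$,
$$2\Gamma=2(P-\Pi)+2(P^2-\Pi)+2P\Gamma P\le(4/\theta)K+2P\Gamma P.$$
Let $\zeta_1$ be centered Gaussian with covariance $K$, and let $\zeta_2=P\phi_\Gamma$ be independent of it. If $\zeta$ has covariance at most $2\Gamma$, there is an independent $\zeta'$ such that both $\zeta+\zeta'$ and $\zeta-\zeta'$ are distributed as $(4/\theta)^{1/2}\zeta_1+2^{1/2}\zeta_2$. We have $\zeta^2\le\frac12(\zeta+\zeta')^2+\frac12(\zeta-\zeta')^2$. Monotonicity and subadditivity of $\Lambda$ therefore give
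$$L\le C_b\big(E\Lambda(\zeta_1^2/2)+E\Lambda(\zeta_2^2)\big).\tag{11}$$

Assumption 3 implies that $\sup|\zeta_2|\le\|\phi_\Gamma\pi\|$. By the equivalence of Gaussian moments, $E\sup\zeta_2^2\le CW^2$. Since $\Lambda(t)\le\lceil t/T\rceil\Lambda(T)\le b(t+T)$ for constants $t$, the second term in (11) is at most $Cb(T+W^2)$.

For the first term we use the loop representation of a squared Gaussian field (Le Jan 2011). Let $V$ be multiplication by a function $v$ with $0\le v\le1$. The generating functional of $\mathcal N(\zeta_1^2/2)$ at $v$ is
$$\det(I+(I-V)K)^{-1/2}=\Big(\frac{\det(I-\theta P)}{\det(I-\theta VP)}\Big)^{1/2}=\exp\sum_{m\ge1}\frac{\theta^m}{2m}\big(\operatorname{tr}(VP)^m-\operatorname{tr}P^m\big).$$
So $\mathcal N(\zeta_1^2/2)$ consists of the points of a Poisson collection of finite sequences. The intensity of this collection on $S^m$, relative to $\pi^{\otimes m}$, is
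$$\frac{\theta^m}{2m}k(x_1,x_2)\cdots k(x_{m-1},x_m)k(x_m,x_1)\le T(1-\theta)\theta^{m-1}k(x_1,x_2)\cdots k(x_{m-1},x_m),$$
where we used $k\le bT$.

The right side is the intensity of copies of the chain that start at the points of $\mathcal N(T)$ and continue with probability $\theta$ at each step. Since $1-e^{-2\theta}\ge\theta$, their points are dominated by the total population of a branching process. Its initial generation is $\mathcal N(T)$, and an individual at $x$ has offspring $\mathcal N(2\theta k(x,\cdot))$.

We construct this branching process from $\eta$. Put
$$g_0=T,\qquad g_{j+1}(y)=T+2\theta\,\eta_{g_j}k(\cdot,y).$$
The functions $g_j$ increase. Given the points on or below $g_j$, those between $g_j$ and $g_{j+1}$ are Poisson with intensity $(g_{j+1}-g_j)\pi$. This is exactly the offspring intensity of the preceding layer. The total population is thus $\lim_j\eta_{g_j}$.

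Let $Y_i=\|\eta_{iT}-\eta_{(i-1)T}\|_+$. These variables are i.i.d. with mean at most $bT$. Let $J$ be the first $j\ge2$ for which $Y_1+\dots+Y_j\le2bjT$. Then $\|\eta_{JT}\|_+\le2bJT$. If $g_j\le JT$, it follows that
$$g_{j+1}\le T+4\theta bJT=T+JT/2\le JT.$$
By induction the total population is contained in $\eta_{JT}$.

Finally, the random walk $2bjT-\sum_{i\le j}Y_i$ has increments at most $2bT$, with mean at least $bT$. Its value at time $\min(J,m)$ is at most $4bT$ for every $m$, so Wald's identity gives $EJ\le4$. Hence $E\Lambda(\zeta_1^2/2)\le8bT$. □

**5.2. Finding an independent sample inside a run.** For the lower bound in (2), the hypotheses of Proposition 4 must be deduced from the accuracy of the chain itself. We use the soft local time method of Popov and Teixeira (2015, §4), which rests on the following fact.

Let $g$ be a probability density relative to $\pi$, and let $\xi$ be the least $t$ for which a point of $\eta$ lies on or below the graph of $tg$. Then $\xi$ is standard exponential. The $S$-coordinate of that point has law $g\pi$ and is independent of $\xi$. The remaining points, lowered by $\xi g$, form a copy of $\eta$ independent of both.

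PROPOSITION 5. *There are universal constants $C_1$ and $b_1$ such that, if $r(n)\le1/4$ and $n\ge C_1(1+W^2)$, then $1+\kappa\le2n$ and $\Lambda(n)\le b_1n$.*

PROOF. The first assertion follows from Proposition 1(a).

Take independent fair bits $B_i$, and call the time $i$ *selected* if $(B_i,B_{i+1},B_{i+2})=(1,0,0)$. Selected times are at least three apart. Given the bits, construct $X$ from any initial state as follows. At a selected time $i<n$, draw $X(i+3)$ from $\eta$ by the procedure above, with $g=k_3(X(i),\cdot)$, and call the resulting exponential variable $\xi_i$. Then fill in $X(i+1)$ and $X(i+2)$ from their conditional law. These states, all other transitions, and exponentials $\xi_i$ for unselected $i$ are generated from separate randomness.

The chain, the bits and the $\xi_i$ are then independent. Moreover,
$$\eta_H\le M':=\sum_{i=3}^{n+2}\delta_{X(i)},\qquad\text{where}\quad H=\sum_{i<n,\ i\text{ selected}}\xi_i\,k_3(X(i),\cdot).\tag{12}$$

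Let $w_i$ be the indicator that $i$ is selected and $\xi_i\ge1$. Its mean is $q=1/(8e)$. Put $g_y=k_2(\cdot,y)-1$, so that $k_3(\cdot,y)=1+Pg_y$. Then
$$H(y)\ge qM_nk_3(\cdot,y)+\sum_{i<n}(w_i-q)+\sum_{i<n}(w_i-q)Pg_y(X(i)).\tag{13}$$

Condition on a path with $\|M_n\|\le n/2$. Such paths have probability at least $1/2$. The $\pi$-density of $M_nP$ then lies between $n/2$ and $3n/2$. So the first term in (13) is at least $qn/2$, and for every $g\in L^2(\pi)$,
$$\sum_{i<n}(Pg(X(i)))^2\le M_nP(g^2)\le\tfrac32n\langle g,g\rangle.$$
Let $\gamma_i$ be independent standard normal variables. The last inequality shows that the process $y\mapsto\sum_{i<n}\gamma_iPg_y(X(i))$ has covariance at most $\frac32n(k_4-1)$, in the positive semidefinite order. This is at most the covariance of $y\mapsto\sqrt nZ(k(\cdot,y))$. The expected supremum of its absolute value is therefore at most $\sqrt nW$.

Within each residue class modulo 3, the $w_i$ are independent. Symmetrization, contraction, and the comparison of Rademacher with Gaussian sums (Ledoux and Talagrand 1991, Chapters 4 and 6) now apply to each class. They bound the expected supremum of the last two terms of (13), in absolute value, by $C\sqrt n(1+W)$. For large $C_1$ this is at most $qn/8$. Markov's inequality then gives, unconditionally,
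$$\Pr\big(\inf_yH(y)\ge qn/4\big)\ge1/4.$$

By (3), $E\|M'\|_+\le n+nr(n)\le2n$. Together with (12), this shows that $Y=\|\eta_{qn/4}\|_+$ satisfies $\Pr(Y\le16n)\ge1/8$.

It remains to bound $EY$. Deleting one point of $\eta_{qn/4}$ decreases $Y$ by at most $1+\kappa\le2n$. These decrements sum to at most $Y$, as one sees by evaluating at a nearly maximizing $f$. The Poincaré inequality for Poisson processes and the Mecke formula (Last and Penrose 2017) bound $\operatorname{var}Y$ by the expected sum of the squared decrements. Thus $\operatorname{var}Y\le2nEY$.

If $EY>16n$, Chebyshev's inequality gives $(EY-16n)^2\le16nEY$. In either case $EY\le42n$, and so $\Lambda(n)\le42\lceil4/q\rceil n$. □

**6. The order of the uniform relative error.** We can now prove (2).

THEOREM 6. *There are universal constants $c,C>0$ such that, under Assumptions 1–3 and for every $n\ge1$,*
$$c\min\Big\{1,r_0(n)+\frac W{\sqrt n}\Big\}\le\min\{1,r(n)\}\le C\min\Big\{1,r_0(n)+\frac W{\sqrt n}\Big\}.$$

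PROOF. By Proposition 1, it suffices to show that $\min\{n,\Phi(n)\}\asymp\min\{n,D(n)\}$.

If $\kappa\le1/2$, the norm and the trace of $P-\Pi$ are both at most $\kappa$. Then $\operatorname{tr}\Gamma\le2\kappa$, and (5) gives
$$L\le2\kappa\qquad(\kappa\le1/2).\tag{14}$$

*Upper bound.* We may assume that $D(n)<n$. Then $W^2\le\sqrt nW\le D(n)$, and $\sigma^2\le3n$ by Proposition 1(c). By Proposition 3(b), it suffices to prove $L\le CD(n)$.

If $\kappa\le1/2$, this follows from (14). Otherwise, put $T=D(n)$. Then $1+\kappa\le3T$ and $\Lambda(T)\le T+\Psi(n)\le2T$, so Proposition 4 gives $L\le C(T+W^2)\le CD(n)$.

*Lower bound.* Let $\epsilon\le1/24$ be a universal constant, to be chosen below. If $r(n)>\epsilon$, then $\Phi(n)\ge\epsilon n/2$ and we are done. So suppose $r(n)\le\epsilon$. By Proposition 3(a), it suffices to prove $L\le C\Phi(n)$. By (14), we may assume $\kappa>1/2$.

Put $T=\lceil\Phi(n)/(3\epsilon)\rceil$. Proposition 1(a) shows that $T\le n$, and that for all $m\ge T$,
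$$r(m)\le\frac{2\Phi(T)}T\le6\epsilon\le\frac14,\qquad \Phi(m)\le18\epsilon m.$$
Apply Proposition 5, and then Proposition 4, at the time $\max\{T,\lceil C_1(1+W^2)\rceil\}$. This yields
$$L\le C_2(T+W^2).\tag{15}$$
Proposition 3(a) now gives
$$\sqrt m\,W\le C_3(\epsilon m+T+W^2)\qquad(m\ge T).\tag{16}$$
Here $C_2$ and $C_3\ge1$ are universal and do not depend on $\epsilon$. Choose $\epsilon=1/(32C_3^2)$.

Suppose that $W^2>T$. Then $m=\lceil16C_3^2W^2\rceil$ lies between $T$ and $32C_3^2W^2$. For this $m$, (16) gives $4C_3W^2\le3C_3W^2$, which is impossible. Hence $W^2\le T$. Since $\Phi(n)\ge\kappa>1/2$, (15) gives $L\le2C_2T\le C\Phi(n)$. □

REMARK 4. Let $n(\epsilon)$ and $n_0(\epsilon)$ be the least $n$ for which $r(n)\le\epsilon$ and $r_0(n)\le\epsilon$, respectively. Theorem 6 implies that, for a universal $C$ and all $\epsilon<1/C$,
$$\max\{n_0(C\epsilon),\ (W/(C\epsilon))^2\}\le n(\epsilon)\le\max\{n_0(\epsilon/C),\ \lceil(CW/\epsilon)^2\rceil\}.$$

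REMARK 5. The Gaussian term has a bound that does not involve the size of $\mathcal F$:
$$W\le2\sigma\sqrt{\log(2+2\kappa)}.$$
Indeed, each $f\in\mathcal F$ is a probability density bounded by $1+\kappa$. Jensen's inequality gives $e^{t|\langle f,\phi_\Gamma\rangle|}\le(1+\kappa)\,\pi(e^{t|\phi_\Gamma|})$ for all $f$ and $t>0$. The right side has mean at most $2(1+\kappa)e^{t^2\sigma^2/2}$, and optimizing over $t$ gives the claim.

We next allow negative eigenvalues. Take $\mathcal F$ to be the look-ahead family. Let $r'(n)$ be defined like $r(n)$, but for the estimator $m^{-1}\sum_{i<m}p(X(2i),\cdot)$. Let $W'$ be the expected supremum of the absolute value of a centered Gaussian field with covariance $2\sum_{j\ge2}(k_{2j}-1)$.

COROLLARY 7. *Suppose that Assumption 1 holds, that $k$ is symmetric, and that $-1$ is not an eigenvalue of $P$. Then, for all $n\ge1$,*
$$\min\{1,r(n)\}\le12\min\{1,r'(n)\}\asymp\min\Big\{1,r_0(n)+\frac{W'}{\sqrt n}\Big\}.$$

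PROOF. The kernel $P^2$ satisfies Assumptions 1 and 2. It satisfies Assumption 3 with the look-ahead family of $P$, because $k_2(\cdot,y)=\int k(\cdot,z)P(y,dz)$. Theorem 6 gives the second relation. Splitting a run into even and odd times shows that $\Phi(n)$ is at most twice the corresponding quantity for $P^2$. Proposition 1(a) then gives $r(n)\le12r'(n)$. □

REMARK 6. Nonnegativity of the spectrum cannot simply be dropped from the lower bound in Theorem 6. The chain that alternates between two states is reversible and has $r(n)\le1/n$, whereas $r_0(n)\asymp n^{-1/2}$.

**7. Examples.** In all three examples, $\mathcal F$ is the look-ahead family.

EXAMPLE 1. Consider M/M/1 waiting times with unit arrival and service rates, truncated at a level $B\ge8$:
$$X(i+1)=\min\{B,[X(i)+Y(i+1)]^+\},$$
where the $Y(i)$ are i.i.d. with density $e^{-|y|}/2$. Let $\gamma$ be Lebesgue measure on $[0,B]$ plus unit masses at $0$ and $B$. The transition density relative to $\gamma$ is $e^{-|x-y|}/2$. Thus $\pi=\gamma/(B+2)$ and $k(x,y)=(B+2)e^{-|x-y|}/2$, and our assumptions hold.

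For continuous $f$ with $\pi f=0$, the function $u=\Gamma f$ solves $u=P(f+u)$. Differentiating gives $u'(t)=-\int_{[0,t]}f\,d\gamma$ for $0<t<B$. Integration by parts then gives
$$\langle f,\Gamma f\rangle=(B+2)\int_0^B\Big(\int_{[0,t]}f\,d\pi\Big)^2dt.$$
Hence $\phi_\Gamma$ is $\sqrt{B+2}$ times a Brownian motion centered at its $\pi$-average, and $W\le CB$. For $f=k(\cdot,0)-1$, the inner integral equals $1-e^{-t}/2-(1+t)/(B+2)$. This is at least $1/4$ on $[2,B/2]$, so $W\asymp B$.

Since $k-1$ is positive semidefinite, we may write $k(x,y)-1=(v_x,v_y)$ in a Hilbert space, with $|v_x|^2\le\kappa=B/2$ and $\int v_x\,\pi(dx)=0$. The Cauchy–Schwarz inequality gives $r_0(n)\le2\kappa/\sqrt n$. Therefore
$$\min\{1,r(n)\}\asymp\min\{1,B/\sqrt n\}.$$
The required run length is of order $B^2$. Multiplying the variance under independent sampling by the relaxation time would give $B^3$.

EXAMPLE 2. Let $X$ be the random walk on $\mathbb R^d/\mathbb Z^d$ with $N(0,h^2I)$ steps, where $h$ is small. In this example, constants may depend on $d$. We have
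$$E(Z(y)-Z(z))^2=4\sum_{j\ge3}\big(k_j(y,y)-k_j(y,z)\big).$$
Write $t=|y-z|$. While $t$ and $jh^2$ are below a small constant, the summand is of order $(jh^2)^{-d/2}\min\{1,t^2/(jh^2)\}$. It decays exponentially in $jh^2$ thereafter.

The sum is thus of order $t^2h^{-d-2}$ for $t\le h$. For larger $t$, it is of order $t/h^2$ if $d=1$, of order $h^{-2}\log(2t/h)$ if $d=2$, and of order $h^{-d}$ if $d\ge3$. Dudley's and Sudakov's inequalities give $W^2\asymp t_h$, where
$$t_h=\begin{cases}h^{-2},&d=1,\\ h^{-2}\log^2(1/h),&d=2,\\ h^{-d}\log(1/h),&d\ge3.\end{cases}$$
The standard maximal inequality for kernel density estimators (Giné and Guillou 2002) gives $\min\{1,r_0(n)\}\le C(h^{-d}\log(1/h)/n)^{1/2}$. Hence
$$\min\{1,r(n)\}\asymp\min\{1,\sqrt{t_h/n}\}.$$
For $d\ge3$ the chain therefore meets the standard bound for independent samples, although its relaxation time is of order $h^{-2}$.

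EXAMPLE 3. Let $\pi$ be uniform on $\{-1,1\}^d$, and let $k(x,y)=\prod_i(1+ax_iy_i)$ with $0<a<1$ fixed. This is a binary analogue of the autoregression in Example 2 of Henderson and Glynn (2001). The kernel $k_j$ has the same form, with $a^j$ in place of $a$.

The variance given by (1) is at most $2(1+a^2)^d/(1-a)$. The squared expected supremum of the limiting Gaussian field is therefore $O(d(1+a^2)^d)$. However, $\pi_n(X(0))/\pi(X(0))\ge(1+a)^d/n$, so uniform relative accuracy requires $n$ of order at least $(1+a)^d$. The term $r_0(n)$ in Theorem 6 thus cannot be replaced by its Gaussian limit.

**8. Conclusions.** For reversible chains with nonnegative spectrum and bounded continuous $k$, we have found the order of the worst-case uniform relative error of the look-ahead estimator whenever that error is below 1. It is the error under independent sampling plus one Gaussian term, whose covariance is the contribution of serial dependence to the CLT.

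We leave three questions open.

(1) Is there a two-sided estimate for $\pi_n$ itself when negative eigenvalues are present but bounded away from $-1$?

(2) When $k$ is unbounded, is there an analogue of Theorem 6 for the relative error on a compact set?

(3) Is there a similar decomposition for the transient look-ahead estimators of Henderson and Glynn (2001), such as the estimator of a first-entrance density?
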